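\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assump}{Assumption}

\title{On Uniform Propagation of Chaos for Scalar Diffusions\\
without Monotonicity or Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we bound, uniformly in time, the expected distance between one of
$N$ interacting scalar diffusions and the solution of the mean field equation
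driven by the same Wiener process. The coefficients are autonomous and satisfy
regularity and growth conditions, and the noise may be multiplicative but must
not vanish. The drift need not be monotone. In the coordinate where the noise is
$\sqrt2\,dW$, it may be as weak as $-\kappa/x$ for any $\kappa>1$, the borderline
of positive recurrence, provided that the interaction decays correspondingly.
Under two conditions involving only explicit stationary densities, we obtain the
optimal rate $N^{-1/2}$ in a weighted metric. For excitatory interactions in this
class, uniform propagation of chaos holds for all admissible initial laws if and
only if the mean field equation has a unique stationary law. For a symmetric
network of Wilson--Cowan type we obtain a mean square error of order $N^{-1}$ at
every coupling strength below the phase transition.
\end{abstract}

\noindent\textbf{Keywords:} McKean--Vlasov equation, uniform propagation of
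chaos, synchronous coupling, weak confinement, comparison principle, neural
network.

\smallskip
\noindent\textbf{AMS classification:} 60K35, 60J60, 60H10, 92B20.

\section{Introduction}

In this paper we sharpen and extend the time-uniform estimate of Salhi,
MacLaurin and Toumi \cite{SMT} for the $N$-particle system
\begin{equation}\label{system}
X^j_t=X^j_0+\int_0^t\Big(b_0(X^j_s)+\frac1N\sum_{k=1}^N b_1(X^j_s,X^k_s)\Big)ds
+\int_0^t b_2(X^j_s)\,dW^j_s .
\end{equation}
The $W^j$ are independent real Wiener processes. The $X^j_0$ are independent of
them and of each other, with a common law $\mu_0$ (a Dirac mass in \cite{SMT}).
The limiting processes have the same initial values and the same noises:
\begin{equation}\label{limit}
\bar X^j_t=X^j_0+\int_0^t\Big(b_0(\bar X^j_s)+\int b_1(\bar X^j_s,y)\,
\bar\mu_s(dy)\Big)ds+\int_0^t b_2(\bar X^j_s)\,dW^j_s ,
\end{equation}
with $\bar\mu_s$ the law of $\bar X^j_s$. On bounded time intervals and for
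Lipschitz coefficients, $X^j-\bar X^j$ is of order $N^{-1/2}$ \cite{Sznitman}.
The main theorem of \cite{SMT} bounds $\E[h(X^j_t,\bar X^j_t)]$ for all $t$, where
$h(x,y)=g(x)g(y)f(x-y)$. For quadratic $f$ the bound is at best $KN^{-2/3}$, which
corresponds to a distance of order $N^{-1/3}$. Three kinds of hypothesis are used
there: a monotonicity condition on $b_0$, an exponential Lyapunov condition on
$g$, and an interaction that is small compared with the contraction rate.

Two toy drifts show what these hypotheses exclude. If $b_0(x)=x-x^3$, two
trajectories with the same additive noise move apart whenever both are near the
origin. If $b_0(x)=-\lambda x/(1+x^2)$ and $b_2=\sqrt2$, the equilibrium of an
isolated particle has polynomial tails, and there is no exponential relaxation
against which the interaction could be weighed. Both features are natural in the
neural models that motivate \cite{SMT}, where single units may be bistable and
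little is known about the decay at large potentials. Our result allows both.

We write $\jp x=(1+x^2)^{1/2}$ and use the metrics
\begin{equation}\label{metric}
h_p(x,y)=\Big|\int_{\ell(x)}^{\ell(y)}\jp z^{p-1}dz\Big|,\qquad
\ell(x)=\sqrt2\int_0^x\frac{dz}{b_2(z)},\qquad p>0 .
\end{equation}
For additive noise, $h_1(x,y)$ is a multiple of $|x-y|$. The exponent $p$ plays
the part of the weight $g$.

Time-uniform estimates for the coupling \eqref{system}--\eqref{limit} have rested
on convexity or monotonicity \cite{Malrieu,Veretennikov,CGM,SMT}. Non-convex
drifts with weak interactions were treated in \cite{DEGZ,LWZ} and, for
multiplicative noise, in \cite{Noelck}. These papers reflect the noise, so they
compare the laws of $X^j_t$ and $\bar X^j_t$ and not the two trajectories above.
For the laws, the sharper order $1/N$ is known under logarithmic Sobolev or
convexity assumptions \cite{LLF,MRW,AL}, and on the torus under exponential
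stability of the linearized equation \cite{DT}. The link with phase transitions
is studied in \cite{DGPS}. For the limit equation itself, polynomial convergence
to equilibrium is obtained in \cite{HWX} and synchronization by noise in
\cite{GGH}. We know of no earlier time-uniform estimate of order $N^{-1/2}$ for
the coupling \eqref{system}--\eqref{limit} with a general non-monotone drift. Nor
do we know of one, even for the laws, that reaches the borderline of positive
recurrence.

The hypotheses are stated in Section \ref{sec:assumptions}. Assumption \ref{A1}
concerns regularity, growth and confinement. It involves a parameter
$\kappa\in(1,\infty]$: in the coordinate $\ell$, the inward drift at infinity is
asymptotically at least $\kappa/|x|$. Assumptions \ref{A2} and \ref{A3} replace
the smallness of the interaction. Our main result is the following.

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold and let $0<p<\kappa-1$. Then
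\eqref{system} and \eqref{limit} have unique strong solutions, and
\begin{equation}\label{upoc}
\lim_{N\to\infty}\ \sup_{t\ge0}\E\big[h_p(X^j_t,\bar X^j_t)\big]=0 .
\end{equation}
If Assumption \ref{A3} holds as well, there is a constant $K$ such that for all
$t\ge0$ and $N\ge2$
\begin{equation}\label{rate}
\E\big[h_p(X^j_t,\bar X^j_t)\big]\le KN^{-1/2}.
\end{equation}
\end{theorem}

For excitatory networks, Assumption \ref{A2} is also necessary.

\begin{theorem}\label{excit}
Let Assumption \ref{A1} hold, let $0<p<\kappa-1$, and suppose that $b_1(x,y)$ is
nondecreasing in $y$. The following are equivalent:
\textup{(i)} equation \eqref{limit} has exactly one stationary law;
\textup{(ii)} Assumption \ref{A2} holds;
\textup{(iii)} \eqref{upoc} holds for every $\mu_0$ allowed by Assumption \ref{A1}.
\end{theorem}

We show in Section \ref{sec:application} that the exponent in \eqref{rate} is
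optimal. We also show, for a class of coefficients of polynomial growth, that the
unweighted form of the hypotheses of \cite{SMT} implies Assumptions \ref{A2} and
\ref{A3}, and that the mean square error is then of order $N^{-1}$. The two
settings are not nested, because \cite{SMT} allows the noise to vanish and does
not impose our growth conditions. Our constant $K$ is not explicit, and we give no
rate when Assumption \ref{A3} fails.

To prove Theorem \ref{main}, we trap all $N$ particles between two families of
\emph{independent} diffusions with deterministic drifts. When the error is
measured at time $t$, these drifts contain at time $s$ a safety margin of order
$N^{-1/2}(1+t-s)^\alpha$. The margin grows into the past, so the probabilities of
escaping during successive unit intervals have a sum that is bounded
independently of $t$. It remains to show that a margin growing this slowly has an
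effect of order $N^{-1/2}$ at time $t$. A small polynomial loss of memory is
enough for this, and we prove that one is present whenever $\kappa>1$.

Several ingredients are borrowed. Metrics defined by increasing functions are
used for order-preserving McKean--Vlasov equations in \cite{Wang}, and the
monotonicity of the self-consistency map of a cooperative equation in
\cite{LQYZ}. Upper and lower barriers are familiar from hydrodynamic limits
\cite{CDGP}. Doubling a system to make it monotone, and reading its stability from
a static characteristic, is the small-gain method of \cite{AS,ESS}. Linear
stability criteria for stationary laws are developed in \cite{Cormier}. The
reversed flow in Lemma \ref{response} is an instance of Siegmund duality
\cite{Siegmund}.

Section \ref{sec:assumptions} contains the assumptions, Section \ref{sec:proof}
the proofs, and Section \ref{sec:application} simpler criteria and examples.

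\section{Assumptions}\label{sec:assumptions}

We require throughout that $b_2$ is positive and $C^1$, and that $\ell$ maps $\R$
onto $\R$. By It\^o's formula, $\ell(X^j)$ and $\ell(\bar X^j)$ solve equations of
the same form, with $b_2$ replaced by $\sqrt2$ and $b_0+b_1$ replaced by the
kernel $b$ defined by
\[
b(\ell(x),\ell(y))=\sqrt2\,\Big(\frac{b_0(x)+b_1(x,y)}{b_2(x)}-\frac{b_2'(x)}2\Big).
\]
In this section and the next we work in this coordinate, and keep the names
$X^j,\bar X^j,\mu_0,\bar\mu_s$.

\begin{assump}\label{A1}
The kernel $b$ is $C^1$, and $\partial_xb$ is bounded on $[-R,R]\times\R$ for every
$R$. For some $\kappa\in(1,\infty]$,
\[
\liminf_{|x|\to\infty}\ \inf_y\big(-x\,b(x,y)\big)\ge\kappa ,
\]
and $\mu_0$ has finite moments of all orders in $(0,\kappa-1)$. There are $L>0$ and
$m\ge0$, with $m=0$ if $\kappa<\infty$, such that, writing $w(x)=\jp x^{m-1}$,
\[
|b(x,y)|\le L\jp x^{m+1},\qquad |b(x,y)-b(x,y')|\le Lw(x),\qquad
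|\partial_yb(x,y)|\le Lw(x)w(y).
\]
\end{assump}

A drift equal to $-\kappa/x$ at infinity admits an invariant probability exactly
when $\kappa>1$, and that probability has a moment of order $p>0$ exactly when
$p<\kappa-1$. This explains the ranges in Theorem \ref{main}.

We identify a law $\nu$ with its tail function $F_\nu(y)=\nu((y,\infty))$, and
write $b(x,\nu)=\int b(x,y)\nu(dy)$ and $\|f\|=\int|f|\,w\,dy$. Coupling two laws
through their quantile functions gives
\begin{equation}\label{lip}
|b(x,\nu)-b(x,\nu')|\le\int|\partial_yb(x,y)|\,|F_\nu-F_{\nu'}|(y)\,dy
\le Lw(x)\|F_\nu-F_{\nu'}\| .
\end{equation}
A \emph{band} is a pair of tail functions $F^-\le F^+$. The extreme drifts that it
can produce are
\[
b^+[F^-,F^+](x)=\sup_{F^-\le F_\nu\le F^+}b(x,\nu),\qquad
b^-[F^-,F^+](x)=\inf_{F^-\le F_\nu\le F^+}b(x,\nu).
\]
They are locally Lipschitz, uniformly over all bands, and lie between
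$\underline b(x)=\inf_yb(x,y)$ and $\overline b(x)=\sup_yb(x,y)$.

For a time-independent drift $\beta$, let $\pi_\beta$ be the law with density
proportional to $\exp(\int_0^x\beta)$, and let $\Pi(\beta)$ be its tail function.
This is the invariant law of $dZ=\beta(Z)ds+\sqrt2\,dW$. The map $\Pi$ is
increasing, since ordered drifts give a monotone ratio of densities. For each
$\kappa_0<\kappa$, the densities of the $\pi_\beta$ with
$\underline b\le\beta\le\overline b$ are bounded by a common multiple of
$\jp x^{-\kappa_0}$. The stationary laws of \eqref{limit} are the solutions of
$\pi=\pi_{b(\cdot,\pi)}$.

Define
\begin{equation}\label{iteration}
\beta^-_0=\underline b,\qquad\beta^+_0=\overline b,\qquad
\Phi^\pm_k=\Pi(\beta^\pm_k),\qquad \beta^\pm_{k+1}=b^\pm[\Phi^-_k,\Phi^+_k].
\end{equation}
By induction, $\beta_k^+$ and $\Phi_k^+$ decrease with $k$, while $\beta_k^-$ and
$\Phi_k^-$ increase.

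\begin{assump}\label{A2}
The bands collapse: $\Phi^+_k-\Phi^-_k\to0$ pointwise.
\end{assump}

By the density bound, the common limit $F^*$ is the tail function of a law $\pi$,
and $\|\Phi_k^\pm-F^*\|\to0$. By \eqref{lip}, $\beta^\pm_k\to b^*:=b(\cdot,\pi)$. Hence
$F^*=\Pi(b^*)$, and $\pi$ is stationary. Put
\begin{align*}
\Gamma(x,y)&=\Cov_\pi(\one_{(x,\infty)},\one_{(y,\infty)})
=F^*(x\vee y)\big(1-F^*(x\wedge y)\big),\\
\K f(y)&=\iint\Gamma(x,y)\,|\partial_zb(x,z)|\,f(z)\,dz\,dx .
\end{align*}
The operator $\K$ is bounded on $L^1(w\,dy)$; see \eqref{Kbound} below.

\begin{assump}\label{A3}
The spectral radius of $\K$ on $L^1(w\,dy)$ is less than $1$.
\end{assump}

\section{Proof of Theorem \ref{main}}\label{sec:proof}

Assumption \ref{A1} is in force throughout this section. Since $m=0$ when $\kappa$
is finite, we can fix exponents
\[
\max(p,m)<q<q_1<q_2,\qquad m'>m,\qquad q_3=q_2+m',\qquad q_3+1<\kappa_0<\kappa .
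\]
Put $|f|_r=\sup_y\jp y^r|f(y)|$, so that $\|f\|\le C|f|_q$.

A \emph{drift} is a locally bounded Borel function $\beta(s,x)$ that is locally
Lipschitz in $x$, uniformly for bounded $s$. It is \emph{admissible} if
$\underline b\le\beta\le\overline b$. We write $Z^\beta$ for the solution of
$dZ=\beta(s,Z)ds+\sqrt2\,dW$ with initial law $\mu_0$, and $F^\beta_s$ for the tail
function of $Z^\beta_s$. There are $A\ge1$ and $M$ such that every admissible drift
satisfies
\begin{equation}\label{conf}
|\beta(s,x)|\le M\ \text{ for }|x|\le A,\qquad
x\beta(s,x)\le-\kappa_0\ \text{ for }|x|\ge A .
\end{equation}
Hence $Z^\beta$ does not explode, and for the same reason \eqref{system} has a
unique global strong solution. Constants $C$ never depend on time, on $N$, or on
the choice of an admissible drift.

The noise is additive, so the comparison theorem for ordinary differential
equations applies path by path. Two processes with the same noise and ordered
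initial values remain ordered for as long as their drifts, which may be random,
are ordered as functions of $x$. We refer to this as \emph{comparison}.

For a law $\nu$ and a band, let
$\dist(\nu;F^-,F^+)=\|(F_\nu-F^+)_+\|+\|(F^--F_\nu)_+\|$. The function
$(F_\nu\vee F^-)\wedge F^+$ is a tail function lying in the band, so \eqref{lip}
gives
\begin{equation}\label{clip}
b^-[F^-,F^+]-Lw\dist(\nu;F^-,F^+)\le b(\cdot,\nu)\le
b^+[F^-,F^+]+Lw\dist(\nu;F^-,F^+).
\end{equation}
In particular, $b^\pm[F^-,F^+](x)/w(x)$ is Lipschitz in the band for $\|\cdot\|$,
uniformly in $x$.

Given a continuous \emph{margin} $\eta:[0,\infty)\to[0,\infty)$, we define the
\emph{barrier drifts} $B^\pm$ and their band by
\begin{equation}\label{barrier}
\begin{aligned}
B^+(s,\cdot)&=\overline b\wedge\big(b^+[F^-_s,F^+_s]+\eta(s)w\big),\\
B^-(s,\cdot)&=\underline b\vee\big(b^-[F^-_s,F^+_s]-\eta(s)w\big),
\end{aligned}
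\qquad F^\pm_s=F^{B^\pm}_s .
\end{equation}
Both \eqref{limit} and \eqref{barrier} are solved by Picard iteration on the tail
functions. Indeed, by \eqref{lip}, \eqref{clip} and the first bound in
Lemma \ref{response}(b), the $\|\cdot\|$-distances between successive iterates
satisfy $\delta_{n+1}(t)^2\le C\int_0^t\delta_n(s)^2ds$. The same inequality gives
uniqueness. If the iteration for \eqref{barrier} is started from
$F^\pm_s=F_{\bar\mu_s}$, comparison shows that every iterated band contains
$F_{\bar\mu_s}$. Thus $B^\pm$ are admissible and
\begin{equation}\label{inside}
B^-(s,\cdot)\le b(\cdot,\bar\mu_s)\le B^+(s,\cdot).
\end{equation}
For a given $\alpha>0$, put
\[
D(t)=|F^+_t-F^-_t|_q,\qquad [\eta]_t=\sup_{s\le t}\,(1+t-s)^{-\alpha}\eta(s).
\]
Lemma \ref{response}(a) gives $D\le C$. By \eqref{lip},
\begin{equation}\label{width}
(B^+-B^-)(s,x)\le\int|\partial_yb(x,y)|(F^+_s-F^-_s)(y)\,dy+2\eta(s)w(x)
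\le\big(CD(s)+2\eta(s)\big)w(x).
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
Lemmas \ref{attraction} and \ref{linear} below provide an $\alpha>0$ such that, for
all margins and all $t$,
\begin{equation}\label{iss}
D(t)\le\omega([\eta]_t).
\end{equation}
Here $\omega$ is bounded and $\omega(0+)=0$. Under Assumption \ref{A3} we also have
$\omega(\epsilon)\le C\epsilon$.

Fix $t$, $N\ge2$ and $j$. For an integer $n\ge0$, take the margin
\[
\eta(s)=2^nN^{-1/2}(1+|t-s|)^\alpha,\qquad\text{so that}\quad[\eta]_t=2^nN^{-1/2}.
\]
Let $Z^{k,\pm}$ have drift $B^\pm$, noise $W^k$ and initial value $X^k_0$. Let
$\hat F^\pm_s$ be the empirical tail function of $(Z^{k,\pm}_s)_{k\ne j}$, and set
\[
\Omega_n=\Big\{L\|\hat F^+_s-F^+_s\|+L\|\hat F^-_s-F^-_s\|+\frac LN<\eta(s)
\ \text{ for all }s\le t\Big\}.
\]
If $2^n\ge2L$, then $L/N\le\eta(s)/2$. Apply Lemma \ref{fluct} and Markov's
inequality on each interval $\{s\ge 0:i\le t-s\le i+1\}$. For every
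$P>\max(4,1/\alpha)$ this gives
\begin{equation}\label{bad}
\PP(\Omega_n^c)\le C_P\sum_{i\ge0}\big(2^n(1+i)^\alpha\big)^{-P}\le C_P'\,2^{-nP}.
\end{equation}
Enlarging $C_P'$ covers the remaining values of $n$.

Let $\hat\mu_s$ be the empirical law of all the particles. We claim that on
$\Omega_n$, for all $s\le t$ and all $k$,
\begin{equation}\label{sandwich}
B^-(s,\cdot)\le b(\cdot,\hat\mu_s)\le B^+(s,\cdot),\qquad
Z^{k,-}_s\le X^k_s\le Z^{k,+}_s .
\end{equation}
Let $\nu_s$ be the empirical law of $(X^k_s)_{k\ne j}$, and put
$e(s)=L\dist(\nu_s;F^-_s,F^+_s)+L/N$. This function is continuous by
Lemma \ref{fluct}, and $e(0)<\eta(0)$ on $\Omega_n$. Suppose that $e\le\eta$ on
$[0,s_0]$, where $s_0\le t$. Since $|b(\cdot,\hat\mu_s)-b(\cdot,\nu_s)|\le Lw/N$,
inequality \eqref{clip} gives the first half of \eqref{sandwich} on $[0,s_0]$.
Comparison gives the second half. Hence
$\hat F^-_{s_0}\le F_{\nu_{s_0}}\le\hat F^+_{s_0}$, and so $e(s_0)<\eta(s_0)$ by the
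definition of $\Omega_n$. There is therefore no first time in $[0,t]$ at which
$e=\eta$, and the claim follows.

By \eqref{inside}, $\bar X^j$ also lies between $Z^{j,-}$ and $Z^{j,+}$. On $\Omega_n$
we thus have $h_p(X^j_t,\bar X^j_t)\le H_n:=h_p(Z^{j,-}_t,Z^{j,+}_t)$. As
$Z^{j,-}\le Z^{j,+}$ and $q>p$,
\[
\E[H_n]=\int\jp y^{p-1}(F^+_t-F^-_t)(y)\,dy\le CD(t)\le C\omega(2^nN^{-1/2}).
\]
Let $n^*$ be the least $n$ for which $\Omega_n$ occurs. By \eqref{bad} it is almost
surely finite, and $\PP(n^*=n)\le C2^{-nP}$. The barrier drifts are deterministic,
so $n^*$ depends only on $(X^k_0,W^k)_{k\ne j}$, while $H_n$ depends only on
$(X^j_0,W^j)$. By independence,
\[
\E\big[h_p(X^j_t,\bar X^j_t)\big]\le\sum_{n\ge0}\PP(n^*=n)\,\E[H_n]
\le C\sum_{n\ge0}2^{-nP}\omega(2^nN^{-1/2}).
\]
The last sum does not depend on $t$. It tends to zero by dominated convergence,
and it is at most $CN^{-1/2}$ when $\omega(\epsilon)\le C\epsilon$.
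\end{proof}

\begin{corollary}\label{cor}
Let Assumptions \ref{A1}--\ref{A3} hold. For all $t\ge0$ and $l\le N$, the law of
$(X^1_t,\dots,X^l_t)$ is within $lKN^{-1/2}$ of $\bar\mu_t^{\otimes l}$ in the
Wasserstein distance with cost $\sum_ih_p(x_i,y_i)$. Moreover, for every $r\ge1$,
\[
\sup_{t\ge0}\E[\Delta_t^r]\le C_rN^{-r/2},\qquad\text{where}\quad
\Delta_t=\sup_x\frac{|b(x,\hat\mu_t)-b(x,\bar\mu_t)|}{w(x)} .
\]
\end{corollary}

\begin{proof}
The $\bar X^i_t$ are independent, so the first statement follows by summing
\eqref{rate}. By \eqref{inside}, \eqref{width}, \eqref{iss} and \eqref{sandwich}, we
have $\Delta_t\le C2^{n^*}N^{-1/2}$. Now use \eqref{bad} with $P>r$.
\end{proof}

We shall use Doob's theorem \cite[Theorem 4.2.1]{DZ} in the following form.
Consider a non-explosive diffusion in $\R^d$ with autonomous locally Lipschitz
drift and noise $\sqrt2\,dW$; its transition probabilities are mutually
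equivalent. If it has an invariant probability, then its law converges to that
probability in total variation, from every initial law.

\begin{proof}[Proof of Theorem \ref{excit}]
Since $b(x,\cdot)$ is nondecreasing, $b^\pm[F^-,F^+]=b(\cdot,F^\pm)$. The monotone
limits of $\Phi^+_k$ and $\Phi^-_k$ are therefore both stationary laws. So a
stationary law exists, and (i) implies (ii). Theorem \ref{main} shows that (ii)
implies (iii).

Suppose that $\pi_1\ne\pi_2$ are stationary. Both are allowed as initial laws, by
the density bound of Section \ref{sec:assumptions}. Fix $N$. Each particle lies
between copies of $Z^{\underline b}$ and $Z^{\overline b}$, so the laws of the
particle system are tight by Lemma \ref{response}(a). By the Krylov--Bogoliubov
theorem and Doob's theorem, they converge as $t\to\infty$ to a limit that does not
depend on $\mu_0$. Take $\varphi\in C^1_c(\R)$ with
$|\varphi(x)-\varphi(y)|\le h_p(x,y)$ and $\pi_1(\varphi)\ne\pi_2(\varphi)$. Letting
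$t\to\infty$, we find that for every $N$
\[
|\pi_1(\varphi)-\pi_2(\varphi)|\le\sum_{i=1,2}\ \sup_{t\ge0}
\E_{\mu_0=\pi_i}\big[h_p(X^1_t,\bar X^1_t)\big].
\]
Thus (iii) fails.
\end{proof}

It remains to prove the lemmas. The first says that the time-reversed flow
escapes to infinity at a polynomial rate.

\begin{lemma}\label{escape}
Let $\beta$ be a bounded drift, globally Lipschitz in $x$, that satisfies
\eqref{conf}. Let $0<r<\kappa_0-1$, let $\check W$ be a Wiener process, and let
\begin{equation}\label{reverse}
Y_u=y-\int_0^u\beta(t-v,Y_v)\,dv+\sqrt2\,\check W_u,\qquad0\le u\le t .
\end{equation}
There are $C,\gamma_0>0$, depending only on $r,\kappa_0,A,M$, such that for all
stopping times $\tau\le t$ and all $\gamma\in[0,\gamma_0]$,
\[
\E\jp{Y_\tau}^{-r}\le C\jp y^{-r},\qquad
\E\int_0^t(1+u)^\gamma\jp{Y_u}^{-r-2}du\le C\jp y^{2\gamma-r}.
\]
\end{lemma}

\begin{proof}
Let $\rho(y)=\rho_0+\int_0^{|y|}z\,e^{M(z\wedge A)}dz$, which is comparable to
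$\jp y^2$. By \eqref{conf}, $\rho''-\beta\rho'$ is at least $1$ for $|y|<A$, and at
least $e^{MA}(1+\kappa_0)$ for $|y|>A$. Choose $\rho_0\ge1$ so large that
$(1+r/2)\rho'^2/\rho\le1/2$ on $[-A,A]$ and $\rho'^2/\rho\le2e^{MA}$ everywhere. Then
\[
\rho''-\beta\rho'-(1+r/2)\rho'^2/\rho\ge c_0:=\min(1/2,\kappa_0-1-r)>0 .
\]
Put $\Psi(u,y)=(u+\rho)^\gamma\rho^{-r/2}$, $a=\rho/(u+\rho)\in(0,1]$ and
$\lambda=r/2-\gamma a$. Differentiation gives
\[
(\partial_u+\partial_y^2-\beta\partial_y)\Psi=\frac\Psi\rho\Big[\gamma a
+\gamma a(1-a)\frac{\rho'^2}\rho
-\lambda\Big(\rho''-\beta\rho'-(1+\lambda)\frac{\rho'^2}\rho\Big)\Big].
\]
If $\gamma\le r/4$, the square bracket is at most $\gamma(1+2e^{MA})-rc_0/4$. It is
therefore at most $-rc_0/8$ for small $\gamma$. It\^o's formula applies, because
$\rho$ is $C^1$ and piecewise $C^2$. Localization and Fatou's lemma give
\[
\E\Psi(\tau,Y_\tau)+\frac{rc_0}8\,\E\int_0^\tau\frac{\Psi(u,Y_u)}{\rho(Y_u)}\,du
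\le\rho(y)^{\gamma-r/2}.
\]
Take $\gamma=0$ for the first bound and $\tau=t$ for the second.
\end{proof}

The next lemma takes the place of a spectral gap. Its constants involve no
derivative of the drift.

\begin{lemma}\label{response}
\textup{(a)} For $0<r<\kappa-1$ there is $C_r$ such that
$\PP(|Z^\beta_t|\ge y)\le C_r\jp y^{-r}$ for all admissible $\beta$ and all $t,y\ge0$.

\textup{(b)} There are $C,\alpha_0>0$ such that, if $\beta,\tilde\beta$ are admissible
and $|\beta-\tilde\beta|(s,x)\le\epsilon(s)\jp x^{m'-1}$, then
\[
|F^\beta_t-F^{\tilde\beta}_t|_{q_1}\le C\min\Big\{\Big(\int_0^t\epsilon(s)^2ds\Big)^{1/2},
\ \sup_{s\le t}\,(1+t-s)^{-2\alpha_0}\epsilon(s)\Big\}.
\]
\end{lemma}

\begin{proof}
For $n\ge A$ and $\pm x>n$, replace $\beta(s,x)$ by $n\beta(s,\pm n)/|x|$, and do the
same for $\tilde\beta$. This preserves \eqref{conf}, and it preserves the bound on
the difference up to a factor $\sqrt2$. Almost surely the solutions on $[0,t]$ are
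unchanged for large $n$. It is therefore enough to treat drifts as in
Lemma \ref{escape}, with constants that depend on them only through \eqref{conf}.

Take $\check W_u=W_{t-u}-W_t$. Then $s\mapsto Y_{t-s}$ is the trajectory of the
forward equation that ends at $y$. Trajectories do not cross, so $Z^\beta_t>y$ if
and only if $Z^\beta_0>Y_t$. Writing $F_0=F_{\mu_0}$, we obtain
\begin{equation}\label{dual}
F^\beta_t(y)=\E[F_0(Y_t)] .
\end{equation}

(a) After changing $\kappa_0,A,M$ we may suppose that $r<\kappa_0-1$. Let $y>0$, and
let $\tau$ be the minimum of $t$ and the first zero of $Y$. The moment assumption
on $\mu_0$ gives $F_0(Y_t)\le C\jp{Y_\tau}^{-r}$, and Lemma \ref{escape} applies. The
left tail is treated in the same way.

(b) Let $\beta^\theta=\beta+\theta(\tilde\beta-\beta)$ for $\theta\in[0,1]$; this
drift also satisfies \eqref{conf}. It suffices to bound
$H=\partial_\theta F_t^{\beta^\theta}(y)$. Let $Y$ solve \eqref{reverse} with the
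drift $\beta^\theta$. By \eqref{dual}, the Markov property and the martingale
representation theorem,
\[
G_u:=\E\big[F_0(Y_t)\mid\check W_v,\ v\le u\big]=F^{\beta^\theta}_{t-u}(Y_u)
=G_0+\int_0^u\phi_v\,d\check W_v .
\]
The process $g_u=(\beta-\tilde\beta)(t-u,Y_u)/\sqrt2$ is bounded. Differentiating the
Girsanov density in \eqref{dual} therefore gives
\[
H=\E\Big[G_t\int_0^tg_u\,d\check W_u\Big]=\E\int_0^t\phi_ug_u\,du .
\]
Let $Q(z)=z(1-z)$ and $\chi=q_1/q_3\in(0,1)$. On $(0,1)$,
\[
-(Q^\chi)''=\chi Q^{\chi-2}\big[(1-\chi)(1-4Q)+2Q\big]
\ge\chi\min(1-\chi,\tfrac12)\,Q^{\chi-2}.
\]
We have $0<G_u<1$ for $u<t$, because $Z^{\beta^\theta}_s$ has full support for $s>0$.
It\^o's formula for the nonnegative process $Q(G_u)^\chi$, with localization,
yields
\[
\E\int_0^tQ(G_u)^{\chi-2}\phi_u^2\,du\le CQ(G_0)^\chi .
\]
By (a), $Q(G_u)\le C\jp{Y_u}^{-q_3}$. Also
$2m'-2-(2-\chi)q_3=q_1-2q_2-2\le-q_2-2$. The Cauchy--Schwarz inequality now gives
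\[
H^2\le CQ(G_0)^\chi\,\E\int_0^tQ(G_u)^{2-\chi}g_u^2\,du
\le C\jp y^{-q_1}\int_0^t\epsilon(t-u)^2\,\E\jp{Y_u}^{-q_2-2}\,du .
\]
Apply Lemma \ref{escape} with $r=q_2$. Its first estimate gives the first bound.
Its second estimate, with $\gamma=4\alpha_0:=\min(\gamma_0,(q_2-q_1)/2)$, gives the
second.
\end{proof}

\begin{lemma}\label{fluct}
Let $\beta$ be admissible, and let $\hat F_s$ be the empirical tail function at time
$s$ of $n$ independent copies of $Z^\beta$. Then $s\mapsto F^\beta_s$ is continuous for
$\|\cdot\|$. For every $P>4$ and every time interval $I$ of length at most one,
\[
\E\sup_{s\in I}\|\hat F_s-F^\beta_s\|^P\le C_P\,n^{-P/2}.
\]
\end{lemma}

\begin{proof}
Choose $a>m$ with $(2a+m)P/2<\kappa-1$. This is possible because $m=0$ or
$\kappa=\infty$. Let $\psi(x)=\int_0^x\jp z^{2a-1}dz$ and $\mathcal H=L^2(\psi'dz)$. By
Cauchy--Schwarz, $\|f\|\le C\|f\|_{\mathcal H}$. The $\mathcal H$-valued process
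$\xi_s(z)=\one_{\{Z^\beta_s>z\}}-\one_{\{0>z\}}$ is continuous, with
\[
\|\xi_s\|^2_{\mathcal H}=|\psi(Z^\beta_s)|,\qquad
\|\xi_s-\xi_{s'}\|_{\mathcal H}^2=|\psi(Z^\beta_s)-\psi(Z^\beta_{s'})| .
\]
The functions $\psi,\psi',\psi''$ and $\beta\psi'$ are bounded by $C\jp x^{2a+m}$.
It\^o's formula, the Burkholder--Davis--Gundy inequality and
Lemma \ref{response}(a) give, for $|s-s'|\le1$,
\[
\E\|\xi_s\|_{\mathcal H}^P\le C,\qquad
\E\|\xi_s-\xi_{s'}\|_{\mathcal H}^P\le C|s-s'|^{P/4}.
\]
The continuity of $F^\beta$ follows. For independent, identically distributed,
centered vectors $V_k$ in a Hilbert space, symmetrization and the
Khintchine--Kahane inequality \cite{LT} give
$\E\|\sum_{k\le n}V_k\|_{\mathcal H}^P\le C_Pn^{P/2}\E\|V_1\|_{\mathcal H}^P$. Hence
$\sqrt n(\hat F_s-F^\beta_s)$ satisfies the same two bounds as $\xi_s$. Since
$P/4>1$, Kolmogorov's continuity criterion bounds the $P$-th moment of its
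supremum over $I$.
\end{proof}

The last two lemmas concern the deterministic system \eqref{barrier}. For a
sequence of margins $\eta_n$, the associated objects carry the index $n$.

\begin{lemma}\label{attraction}
Let $0<\alpha\le\alpha_0$.

\textup{(a)} For each $T$ there is $C_T$ such that $D(t)\le C_T[\eta]_t$ for $t\le T$.

\textup{(b)} Under Assumption \ref{A2}, if $t_n\to\infty$ and $[\eta_n]_{t_n}\to0$, then
for every $R$
\[
\sup_{0\le u\le R}|F^{\pm,n}_{t_n-u}-F^*|_q\to0 .
\]
Consequently, under Assumption \ref{A2}, \eqref{iss} holds with a bounded $\omega$
such that $\omega(0+)=0$.
\end{lemma}

\begin{proof}
(a) By \eqref{width} and Lemma \ref{response}(b),
$D(t)^2\le C\int_0^t(D^2+\eta^2)\,ds$. Apply Gronwall's lemma.

(b) We show by induction on $k$ that, for every such sequence $(\eta_n,t_n)$,
\begin{equation}\label{claim}
|(F^{+,n}_{t_n}-\Phi^+_k)_+|_q+|(\Phi^-_k-F^{-,n}_{t_n})_+|_q\to0 .
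\end{equation}
If $0\le u_n\le R$, then $(\eta_n,t_n-u_n)$ is again such a sequence. So
\eqref{claim}, once proved, holds uniformly over $[t_n-R,t_n]$.

Put $\epsilon_n(s)=\sup_x\big(B^{+,n}(s,x)-\beta^+_k(x)\big)_+/w(x)\le L$. This
vanishes if $k=0$. If $k\ge1$, then \eqref{clip} gives
\[
\epsilon_n(s)\le L\|(F^{+,n}_s-\Phi^+_{k-1})_+\|+L\|(\Phi^-_{k-1}-F^{-,n}_s)_+\|
+\eta_n(s),
\]
which tends to zero uniformly on each $[t_n-R,t_n]$ by the induction hypothesis.
In both cases, $\sup_{s\le t_n}(1+t_n-s)^{-2\alpha_0}\epsilon_n(s)\to0$. Comparison and
Lemma \ref{response}(b), applied to $B^{+,n}\vee\beta^+_k$ and $\beta^+_k$, give
\[
F^{+,n}_{t_n}(y)\le F^{\beta^+_k}_{t_n}(y)+o(1)\jp y^{-q}.
\]
By Doob's theorem, $F^{\beta_k^+}_t\to\Phi^+_k$ uniformly. The tails are bounded by
$C\jp y^{-q_3}$ with $q_3>q$, so this convergence also holds for $|\cdot|_q$. The
lower barrier is treated in the same way, and \eqref{claim} follows.

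The $\Phi^\pm_k$ are uniformly Lipschitz and have the same tail bound. Assumption
\ref{A2} therefore implies $|\Phi^\pm_k-F^*|_q\to0$, which proves (b).

Finally, let $\omega(\epsilon)$ be the supremum of $D(t)$ over all $(\eta,t)$ with
$[\eta]_t\le\epsilon$. It is bounded. If $\omega(0+)>0$, a subsequence would
contradict either (a) or (b).
\end{proof}

\begin{lemma}\label{linear}
Under Assumptions \ref{A2} and \ref{A3}, there are $\alpha\in(0,\alpha_0]$ and $C$ such
that $D(t)\le C[\eta]_t$ for all margins and all $t\ge0$.
\end{lemma}

\begin{proof}
\emph{Step 1: an adapted norm.} We have
$\Gamma(x,y)\le C(\jp x\vee\jp y)^{-q_3}$ and $w\le\jp x^{m'-1}$. Hence
$\int\Gamma(x,y)w(x)\,dx\le C\jp y^{-q_2}$, and
\begin{equation}\label{Kbound}
\|\K g\|\le C|\K g|_q\le C'\|g\| .
\end{equation}
Take $\lambda<1$ larger than the spectral radius of $\K$, and put
$f=\sum_{k\ge0}\lambda^{-k}\K^k\jp\cdot^{-q}$. By \eqref{Kbound} the series converges
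for $|\cdot|_q$. So $f$ is continuous, $\jp y^{-q}\le f\le C\jp y^{-q}$, and
$\K f\le\lambda f$. Set
\[
v(x)=\int|\partial_yb(x,y)|f(y)\,dy,\qquad
d(s)=\sup_y\frac{(F^+_s-F^-_s)(y)}{f(y)} .
\]
Then $v$ is continuous, $v\le C_0w$, and $d$ is comparable to $D$. By \eqref{width},
\begin{equation}\label{width2}
(B^+-B^-)(s,\cdot)\le d(s)v+2\eta(s)w .
\end{equation}

Let $\delta\in(0,1)$ and $R\ge1$, and take $\alpha\in(0,\alpha_0]$ with
$(1+R)^\alpha\le1+\delta$. We shall prove that if the conclusion fails for this
$\alpha$, then
\begin{equation}\label{absurd}
(1+\delta)^{-1}\le(1+\delta)^2\lambda+C_1(\delta+R^{-\alpha_0}),
\end{equation}
where $C_1$ does not depend on $\delta,R,\alpha$. This is false for small $\delta$ and
large $R$, so the lemma will follow.

\emph{Step 2: choice of times.} Suppose that $d_n(t_n)>n[\eta_n]_{t_n}$ for all $n$.
Choose $s_n\le t_n$ at which $(1+t_n-s)^{-\alpha}d_n(s)$ is at least $(1+\delta)^{-1}$
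times its supremum over $[0,t_n]$. We use the inequality
$1+t_n-s_n+u\le(1+t_n-s_n)(1+u)$, and then rename $s_n$ as $t_n$. With
$d_n=d_n(t_n)>0$, this gives
\begin{equation}\label{select}
d_n(t_n-u)\le(1+\delta)(1+u)^\alpha d_n\quad(0\le u\le t_n),\qquad
[\eta_n]_{t_n}\le2d_n/n .
\end{equation}
The $d_n$ are bounded, so $[\eta_n]_{t_n}\to0$. Lemma \ref{attraction}(a) forces
$t_n\to\infty$, and Lemma \ref{attraction}(b) then gives $d_n\to0$. By \eqref{width2},
\begin{equation}\label{width3}
(B^{+,n}-B^{-,n})(t_n-u,\cdot)\le(2C_0+4)(1+u)^{\alpha_0}d_n\,w .
\end{equation}
Choose $y_n$ with
\begin{equation}\label{yn}
(F^{+,n}_{t_n}-F^{-,n}_{t_n})(y_n)\ge(1+\delta)^{-1}d_nf(y_n).
\end{equation}
By \eqref{width3} and Lemma \ref{response}(b), the left side is at most
$Cd_n\jp{y_n}^{-q_1}$. As $q_1>q$, the $y_n$ are bounded. We pass to a subsequence
with $y_n\to y$.

\emph{Step 3: removing the remote past and large $|x|$.} Since $m'>m$, there is a
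Lipschitz function $v_0$ of compact support with $0\le v_0\le v$ and
$v-v_0\le\delta\jp x^{m'-1}$. Put
\[
\epsilon_n=(1+\delta)^2d_n,\qquad
B'_n=B^{-,n}+\epsilon_nv_0\one_{[t_n-R,t_n]}(s),\qquad B''_n=B'_n\wedge B^{+,n}.
\]
The drift $B''_n$ is admissible. On $[t_n-R,t_n]$ we have $d_n(s)\le\epsilon_n$, so
\eqref{width2} and \eqref{select} give
\[
0\le B^{+,n}-B''_n\le(4\delta+8/n)\,d_n\jp x^{m'-1}.
\]
At earlier times we use \eqref{width3}. Lemma \ref{response}(b) and comparison
yield
\begin{equation}\label{cut}
F^{+,n}_{t_n}-F^{B'_n}_{t_n}\le F^{+,n}_{t_n}-F^{B''_n}_{t_n}
\le C_1\big(\delta+R^{-\alpha_0}+n^{-1}\big)d_nf .
\end{equation}

\emph{Step 4: linear response at equilibrium.} On $[0,R]$, let $\zeta^n$ have drift
$B^{-,n}(t_n-R+s,\cdot)$ and initial tail function $F^{-,n}_{t_n-R}$. Let $\zeta$ have
drift $b^*$ and initial law $\pi$. We drive them all by one Wiener process $W$, and
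obtain their initial values from one uniform variable through the quantile
functions. By Lemma \ref{attraction}(b) and \eqref{clip}, the initial values
converge almost surely and the drifts converge locally uniformly. Thus
$\zeta^n\to\zeta$ uniformly on $[0,R]$ almost surely, and
\[
I_n=\frac1{\sqrt2}\int_0^Rv_0(\zeta^n_s)\,dW_s\ \longrightarrow\
I=\frac1{\sqrt2}\int_0^Rv_0(\zeta_s)\,dW_s\quad\text{in }L^2 .
\]
Since $v_0$ is bounded, Girsanov's theorem gives
\[
\epsilon_n^{-1}\big(F^{B'_n}_{t_n}-F^{-,n}_{t_n}\big)(y_n)
=\E\big[\one_{\{\zeta^n_R>y_n\}}I_n\big]+O(\epsilon_n)
\longrightarrow\E\big[\one_{\{\zeta_R>y\}}I\big],
\]
where we used that $\pi$ has no atoms.

Let $\zeta^{(\epsilon)}$ have drift $b^*+\epsilon v_0$ and initial law $\pi$. By
Girsanov's theorem again, the last expectation is the derivative of
$\PP(\zeta^{(\epsilon)}_R>y)$ at $\epsilon=0$. For $\epsilon\ge0$ we have
$F^*\le\Pi(b^*+\epsilon v_0)$. Comparison with the stationary solution therefore
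gives $\PP(\zeta^{(\epsilon)}_R>y)\le\Pi(b^*+\epsilon v_0)(y)$, with equality at
$\epsilon=0$. Differentiating the explicit density, we find
\[
\E\big[\one_{\{\zeta_R>y\}}I\big]
\le\Cov_\pi\Big(\one_{(y,\infty)},\int_{-\infty}^{\,\cdot}v_0\Big)
=\int\Gamma(x,y)v_0(x)\,dx\le\K f(y)\le\lambda f(y).
\]
Combine this with \eqref{yn} and \eqref{cut}, divide by $d_nf(y_n)$, and let
$n\to\infty$. The result is \eqref{absurd}.
\end{proof}

\section{Application}\label{sec:application}

We first reduce Assumptions \ref{A2} and \ref{A3} to a bound on a covariance. It is
stated in the coordinate of Section \ref{sec:assumptions}.

\begin{proposition}\label{criterion}
Let Assumption \ref{A1} hold. Suppose that $|\partial_yb(x,y)|\le U'(x)S'(y)$, where
$U,S\in C^1$ and $0\le U',S'\le Cw$. Suppose also that
$\Cov_{\pi_\beta}(U,S)\le\Lambda<1$ for every convex combination $\beta$ of
$\beta_k^-$ and $\beta^+_k$, and every $k$. Then Assumptions \ref{A2} and \ref{A3}
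hold.
\end{proposition}

\begin{proof}
Let $a_k=\int S'(\Phi^+_k-\Phi^-_k)=\pi_{\beta_k^+}(S)-\pi_{\beta_k^-}(S)$, and let $V$ be
a primitive of $\beta^+_{k+1}-\beta^-_{k+1}$. By \eqref{lip}, $a_kU-V$ is
nondecreasing. Along the segment from $\beta^-_{k+1}$ to $\beta^+_{k+1}$, the
derivative of $\pi_\beta(S)$ is $\Cov_{\pi_\beta}(V,S)$; the density bound justifies
the differentiation. Two nondecreasing functions have nonnegative covariance, so
this derivative is at most $\Lambda a_k$. Thus $a_{k+1}\le\Lambda a_k$. It follows that
$\beta^+_k-\beta^-_k\to0$, which gives Assumption \ref{A2}.

In the limit, $\iint\Gamma(x,y)U'(x)S'(y)\,dx\,dy=\Cov_\pi(U,S)\le\Lambda$. Hence
$\int S'|\K g|\le\Lambda\int S'|g|$. Since also $\|\K g\|\le C\int S'|g|\le C'\|g\|$, the
spectral radius of $\K$ is at most $\Lambda$.
\end{proof}

This covers weak interactions, whatever the shape of $b_0$ on compact sets. Suppose
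that Assumption \ref{A1} holds with the same $\kappa$ and $m$ both for the given
system and when $b_1$ is deleted. For the interactions $\varepsilon b_1$, with
$0\le\varepsilon\le1$, the density bound is then uniform in $\varepsilon$. Taking
$U'=\varepsilon Lw$ and $S'=w$ gives covariances of order $\varepsilon$. So
\eqref{rate} holds for all small $\varepsilon$.

We now return to the original variables. Say that the model is of
\emph{polynomial type} if the following hold:
\begin{itemize}
\item $b_2$ is $C^2$ and comparable to $\jp x^\varrho$ for some $\varrho<1$, and
$|b_2'|\le Cb_2/\jp x$;
\item $b_0$ and $b_1$ are $C^1$, and $b_0,b_1,\nabla b_1$ are bounded by a polynomial
in $x$;
\item $x\,(b_0(x)+b_1(x,y))/b_2(x)^2\to-\infty$ as $|x|\to\infty$, uniformly in $y$;
\item $\mu_0$ has moments of all orders.
\end{itemize}
Then $\ell(x)$ is comparable to $x/b_2(x)$, and $\ell b_2'$ is bounded. So
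Assumption \ref{A1} holds with $\kappa=\infty$ and $m$ large. Moreover
$|x-y|\le Ch_p(x,y)$ for large $p$, so Theorem \ref{main} controls
$\E|X^j_t-\bar X^j_t|$. The class includes double wells, drifts that tend to zero at
infinity, and noise that fades at large potentials.

\begin{proposition}\label{square}
Let the model be of polynomial type. Suppose that for some $c>0$ and all $x,x',y$,
\begin{equation}\label{diss}
2(x-x')\big(b_0(x)+b_1(x,y)-b_0(x')-b_1(x',y)\big)+\big(b_2(x)-b_2(x')\big)^2
\le-2c(x-x')^2 .
\end{equation}
If Assumptions \ref{A2} and \ref{A3} hold, then
$\sup_{t\ge0}\E|X^j_t-\bar X^j_t|^2\le KN^{-1}$. They hold in particular when
$|\partial_yb_1|\le c_1<c$.
\end{proposition}

Condition \eqref{diss}, together with $c_1<c$, is what the hypotheses of \cite{SMT}
give for $f(z)=z^2/4$ when the contraction is imposed on the whole line, without a
weight.

\begin{proof}
Let $R_t=\int b_1(X^j_t,y)\,(\hat\mu_t-\bar\mu_t)(dy)$. It is bounded by $\Delta_t$
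times a polynomial in $X^j_t$. All moments of $X^j_t$ are bounded, by comparison
and Lemma \ref{response}(a). Corollary \ref{cor} thus gives $\E R_t^2\le C/N$. By
It\^o's formula and \eqref{diss}, $u(t)=\E|X^j_t-\bar X^j_t|^2$ satisfies
$u'\le-cu+c^{-1}\E R_t^2$, and $u(0)=0$. This proves the bound.

For the last statement we apply Proposition \ref{criterion} with the functions
that read $S(x)=x$ and $U(x)=2c_1\int_0^xb_2^{-2}$ in the original variables. Each
$\beta$ there corresponds to an original drift $\hat\beta$ for which
$\hat\beta(x)+cx$ is nonincreasing, since suprema, infima and averages preserve
this property. The invariant density $\varpi$ satisfies
$(b_2^2\varpi/2)'=\hat\beta\varpi$. Integration by parts gives
$c_1=\Cov(-\hat\beta,U)\ge c\Cov(S,U)$. So we may take $\Lambda=c_1/c$.
\end{proof}

For separable excitatory networks the criteria are explicit. In the coordinate of
Section \ref{sec:assumptions}, let $b(x,y)=\beta(x)+U'(x)S(y)$ satisfy Assumption
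\ref{A1}, with $U$ and $S$ nondecreasing. Stationary laws correspond to the fixed
points of
\[
\mathcal M(\theta)=\pi_{\beta+\theta U'}(S),\qquad\inf S\le\theta\le\sup S .
\]
By Theorem \ref{excit}, Assumption \ref{A2} says that there is only one fixed point
$\theta^*$. The operator $\K$ has rank at most one, and its spectral radius is
$\Cov_\pi(U,S)=\mathcal M'(\theta^*)$. So Assumption \ref{A3} says that
$\mathcal M'(\theta^*)<1$.

Consider the network of \cite{SMT} with a constant weight $J>0$ and the balanced
input $-J/2$:
\begin{equation}\label{wc}
dV^j_t=\Big(-\frac{V^j_t}\tau+\frac JN\sum_{k=1}^NS(V^k_t)-\frac J2\Big)dt
+\sigma\,dW^j_t,\qquad S(x)=\frac1{1+e^{-x}} .
\end{equation}
Here $\tau,\sigma>0$, and $\mu_0$ has moments of all orders. Let $\xi$ be a centered
Gaussian variable of variance $\sigma^2\tau/2$. Then
$\mathcal M(\theta)=\E S(\tau J(\theta-\frac12)+\xi)$, and $\frac12$ is a fixed point.
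Both $S'$ and the density of $\xi$ have positive Fourier transforms, so $\mathcal M'$
has a strict maximum at $\frac12$. The maximum equals $J/J_c$, where
\[
J_c=\frac1{\tau\,\E S'(\xi)} .
\]
The fixed point is therefore unique if and only if $J\le J_c$. Theorems \ref{main}
and \ref{excit} and Proposition \ref{square} give three cases:
\begin{itemize}
\item if $J<J_c$, then $\sup_t\E|V^j_t-\bar V^j_t|^2\le KN^{-1}$;
\item if $J=J_c$, then $\sup_t\E|V^j_t-\bar V^j_t|\to0$;
\item if $J>J_c$, then \eqref{upoc} fails for some stationary initial law.
\end{itemize}
The contraction condition $c_1<c$ reads $J<4/\tau$ here. The threshold $J_c$ is
strictly larger, and tends to infinity with $\sigma$.

This example also shows that the rate is optimal. The difference
$E_t=V^j_t-\bar V^j_t$ does not depend on $j$. Integrating its equation over $[0,1]$
gives
\[
\Big|\frac JN\sum_{k=1}^N\int_0^1\big(S(\bar V^k_s)-\E S(\bar V^k_s)\big)ds\Big|
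\le|E_1|+\Big(\frac1\tau+\frac J4\Big)\int_0^1|E_s|\,ds .
\]
The summands are independent, identically distributed, bounded, centered and not
constant. By the central limit theorem,
$\liminf_N\sqrt N\,\sup_t\E|V^j_t-\bar V^j_t|>0$.

Our last example has neither monotonicity nor a spectral gap. Let
\[
b_0(x)=-\frac{\lambda x}{\jp x^2},\qquad b_1(x,y)=\frac{J\,S(y)}{\jp x},\qquad
S(y)=\frac y{\jp y},\qquad b_2=\sqrt2 ,
\]
with $0<J<\lambda-1$ and a deterministic initial value. Assumption \ref{A1} holds
with $\kappa=\lambda-J$ and $m=0$. The invariant density $\varpi_\theta$ for the input
$\theta$ is proportional to $\jp x^{-\lambda}\exp(J\theta\operatorname{arsinh}x)$, so
\[
(\jp x\varpi_\theta)'=\big(J\theta-(\lambda-1)S\big)\varpi_\theta .
\]
Integrating this identity gives $\mathcal M(\theta)=J\theta/(\lambda-1)$. Hence
\eqref{rate} holds for every $J\in(0,\lambda-1)$ and every $p\in(0,\lambda-J-1)$. The
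stationary density is proportional to $\jp x^{-\lambda}$. It has no exponential
moment, and therefore satisfies no Poincar\'e inequality. For $\lambda\le2$ it does
not even have a mean.

A variant shows that no smallness condition on the interaction can be uniform as
$\kappa\downarrow1$. Fix any $J>0$ and replace $S(y)$ by $S(2y)$. The function
$S(2y)-S(y)$ is odd and positive for $y>0$, and
$\varpi_{1/2}(y)>\varpi_{1/2}(-y)$ for $y>0$. At $\lambda=1+J$ the new map therefore
satisfies $\mathcal M(\frac12)>\frac12$, and this persists for slightly larger
$\lambda$. Since $\mathcal M(0)=0$ and $\mathcal M(1)<1$, there are then at least two
stationary laws. By Theorem \ref{excit}, uniform propagation of chaos fails for
some initial law.

\end{document}
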